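# A SHORT PROOF OF THE CONVERGENCE RATES OF THE STOCHASTIC FISTA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The stochastic FISTA minimizes the sum of a smooth convex function F, known through unbiased samples of its gradient, and a non smooth convex function G. Its usual analyses have to isolate and estimate the inner product between the gradient error and the next iterate. This paper proves the convergence theorems of Salim and Hachem without that step. The error is moved into the point at which a deterministic proximity operator is evaluated, and it remains to observe that this operator does not increase the variance. One computation then covers the smooth and the composite cases. It also improves the result: the noise constant that Salim and Hachem obtain for G = 0 holds for every G.

***Index Terms*—** FISTA, Proximity operator, Stochastic optimization

## 1. INTRODUCTION

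Regularized estimation problems commonly take the form

$$\min_{x\in\mathsf X} H(x),\qquad H=F+G, \tag{1}$$

where $\mathsf X$ is a Euclidean space, $F$ is convex with an $L$-Lipschitz gradient, and $G$ lies in the class $\Gamma_0(\mathsf X)$ of proper lower semicontinuous convex functions. Given access to $\nabla F$ and to the operator $\operatorname{prox}_{\gamma G}(w)=\arg\min_x\, 2\gamma G(x)+\|x-w\|^2$, FISTA [1, 2] solves (1) at the rate $\mathcal O(1/n^2)$.

When $F(x)=\mathbb E f(\xi,x)$ and only i.i.d. copies $(\xi_n)$ of the random variable $\xi$ are observed, one can run the stochastic FISTA

$$x_{n+1}=\operatorname{prox}_{\gamma_{n+1}G}\big(y_n-\gamma_{n+1}\nabla f(\xi_{n+1},y_n)\big), \tag{2}$$

$$y_{n+1}=x_{n+1}+\frac{n}{n+r}(x_{n+1}-x_n), \tag{3}$$

with $r\ge3$ and $\gamma_1\ge\gamma_2\ge\dots>0$. Building on the Lyapunov function of Su *et al.* [3], Salim and Hachem [4] bound $\mathbb EH(x_n)-\min H$ for general step sizes. Their bound is of order $1/n^2$ in the first iterations, and of order $1/\sqrt n$ for a tuned step size. Such rates go back to Lan [5] for a related algorithm.

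The obstacle in the analysis is that $x_{n+1}$ depends on the gradient error, so that their inner product is not centered. Two estimates of this inner product are in use, each costing $\kappa\gamma^2\sigma^2$ per step, where $\sigma^2$ bounds the variance of the error.

- Young's inequality gives $\kappa=1/(1-L\gamma)$. This is the constant of [4] and, earlier, of Jofré and Thompson [6, Prop. 1]. It blows up as $L\gamma\to1$, and [4] makes a second computation, restricted to $G\equiv0$, to reach $\kappa=1+L\gamma$.
- Splitting the inner product at the noiseless update, then using the Cauchy-Schwarz inequality and nonexpansiveness, gives $\kappa=2$. This device of Xiao and Zhang [7] underlies the short analysis of Kulunchakov and Mairal [8, Eq. (11)]. It misses the main bound of [4] when $L\gamma<1/2$.

In this paper the inner product is never formed. We write the step (2) as a *deterministic* proximity operator applied to a *random* point whose mean is $y_n$. Only squared distances then appear, and their expectations are compared through the decomposition into squared mean and variance. This gives

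$$\kappa=1+L\gamma\le\min\Big(2,\frac1{1-L\gamma}\Big)$$

for every $G$ and every $\gamma\le1/L$. A single argument of a few lines (Appendix 5.1) thus replaces both estimates above, as well as the separate treatment of $G\equiv0$. To our knowledge, this constant is new for general $G$.

The simplification lies in the treatment of the noise, and the other ingredients are borrowed. We handle the momentum by testing the one-step inequality at a single point between $x_n$ and a minimizer, as in [9, 10] and, with noise, in [8]. The resulting Lyapunov function is that of [3, 4]. The use of nonexpansiveness comes from [7], and viewing noise as a random displacement is familiar from the analysis of Langevin algorithms [11]. Among recent related works, Salzo [12] proves convergence of the iterates of an inexact stochastic FISTA, and Condat and Richtárik [13] use a pointwise noisy-step inequality to study the last iterate of the non accelerated method.

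## 2. CONVERGENCE RATE

Let $\xi$ have distribution $\mu$ on a measurable space $(\Xi,\mathscr G)$, and let $x_0=y_0\in\mathsf X$ be deterministic. The variance of a square integrable random vector $Z$ is $\mathbb V(Z)=\mathbb E\|Z-\mathbb EZ\|^2$. The following assumptions are in force throughout.

**Assumption 1.** The function $G$ and the functions $f(s,\cdot)$, $s\in\Xi$, belong to $\Gamma_0(\mathsf X)$. The functions $f(\cdot,x)$, $x\in\mathsf X$, are $\mu$-integrable.

**Assumption 2.** Each $f(s,\cdot)$ is differentiable, and $\mathbb V(\nabla f(\xi,x))\le\sigma^2$ for all $x\in\mathsf X$.

**Assumption 3.** The gradient of $F=\mathbb Ef(\xi,\cdot)$ exists and is $L$-Lipschitz.

**Assumption 4.** The minimum $H_\star$ of $H$ is attained at some point $x_\star$.

We write $t_n=n+r-2$ and $R=\|x_0-x_\star\|$. The theorems are numbered as in [4], the main one being Theorem 2.

**Theorem 1.** Suppose that $r>3$ and $\sum_n n^2\gamma_n^2<\infty$. With probability one,

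$$\sum_{n\ge1} n\gamma_n(H(x_n)-H_\star)<\infty\quad\text{and}\quad\sup_{n\ge1} n^2\gamma_n(H(x_n)-H_\star)<\infty .$$

**Theorem 2.** Suppose that $r\ge3$ and $L\gamma_1\le1$. For all $n\ge1$,

$$\mathbb EH(x_n)-H_\star\le\frac{1}{2\gamma_nt_n^2}\Big((r-1)^2R^2+\sigma^2\sum_{k=1}^n(1+L\gamma_k)\gamma_k^2t_k^2\Big). \tag{4}$$

Among the step sizes $\gamma_n=Ct_n^{-\alpha}$, $\alpha\ge0$, the exponent $\alpha=3/2$ gives the fastest decay of this bound when $\sigma>0$. For this exponent and $L\gamma_1\le0.1$,

$$\mathbb EH(x_n)-H_\star\le\frac{(r-1)^2R^2}{2C\sqrt{t_n}}+\frac{11}{20}\,\frac{C\sigma^2\log t_n}{\sqrt{t_n}}. \tag{5}$$

**Theorem 3.** Suppose that $r\ge3$ and $\gamma_n\equiv\gamma\le1/L$. For all $n\ge1$,

$$\mathbb EH(x_n)-H_\star\le\frac{(r-1)^2R^2}{2\gamma t_n^2}+\frac{\sigma^2}{2}\gamma(1+L\gamma)\,n. \tag{6}$$

When $\sigma,R>0$, the step size that minimizes this bound at the horizon $n$ is of order $n^{-3/2}$. If $\gamma=Ct_n^{-3/2}$ and $L\gamma\le0.1$, then

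$$\mathbb EH(x_n)-H_\star\le\frac{(r-1)^2R^2}{2C\sqrt{t_n}}+\frac{11}{20}\,\frac{C\sigma^2}{\sqrt{t_n}}. \tag{7}$$

The main bound [4, Eq. (5)] implicitly requires $L\gamma_k<1$. It has $1/(1-L\gamma_k)$ in place of $1+L\gamma_k$, and an additional nonnegative term in $H(x_0)-H_\star$. It therefore follows from (4). Likewise, (5) implies [4, Eq. (6)], since $11/20<5/9$.

The bounds (6)-(7) imply [4, Eqs. (7)-(9)] once the coefficient $(r-2)^2$ printed there in front of $R^2$ is corrected to $(r-1)^2$. Appendix 5.2 shows that this correction is necessary. It also justifies our reading of Assumption 2 and of the optimality of the exponent $3/2$.

## 3. DERIVATION OF THE CONVERGENCE RATES

All three theorems rest on one inequality, which does not involve the momentum.

**Lemma 4.** Let $0<\gamma\le1/L$, let $y,u\in\mathsf X$ with $H(u)<\infty$, and set $p=\operatorname{prox}_{\gamma G}(y-\gamma\nabla f(\xi,y))$. Then

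$$\mathbb E\big[2\gamma H(p)+\|p-u\|^2\big]\le2\gamma H(u)+\|y-u\|^2+(1+L\gamma)\gamma^2\sigma^2. \tag{8}$$

The lemma is proven in Appendix 5.1. After translating the space and adding a constant to $G$, we may assume that $x_\star=0$ and $H_\star=0$, so that $H\ge0$. Set

$$u_n=\frac{n}{t_{n+1}}\,x_n,\qquad z_n=t_{n+1}(y_n-u_n).$$

By (3),

$$z_{n+1}=(n+r)y_{n+1}-(n+1)x_{n+1}=t_{n+1}(x_{n+1}-u_n).$$

Let $\mathbb E_n$ be the conditional expectation given $\xi_1,\dots,\xi_n$. These variables determine $(y_n,u_n)$ and are independent of $\xi_{n+1}$. So, whenever $L\gamma_{n+1}\le1$, we can apply (8) under $\mathbb E_n$ with $(\gamma,y,u)=(\gamma_{n+1},y_n,u_n)$. After multiplication by $t_{n+1}^2$, it reads

$$\mathbb E_nV_{n+1}\le2\gamma_{n+1}t_{n+1}^2H(u_n)+\|z_n\|^2+\varepsilon_{n+1}, \tag{9}$$

where, for $n\ge1$,

$$V_n=2\gamma_nt_n^2H(x_n)+\|z_n\|^2,\qquad\varepsilon_n=(1+L\gamma_n)\gamma_n^2t_n^2\sigma^2 .$$

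For $n=0$ we have $u_0=0$ and $z_0=(r-1)x_0$, hence $\mathbb EV_1\le(r-1)^2R^2+\varepsilon_1$.

For $n\ge1$, the value $H(x_n)$ is finite by (2), and convexity gives $H(u_n)\le nH(x_n)/t_{n+1}$. Since $\gamma_{n+1}\le\gamma_n$ and $nt_{n+1}=t_n^2-(r-3)n-(r-2)^2$, inequality (9) yields

$$\mathbb E_nV_{n+1}\le V_n-2(r-3)\,n\gamma_nH(x_n)+\varepsilon_{n+1}. \tag{10}$$

**Proof of Theorem 2.** Taking expectations in (10) and summing,

$$2\gamma_nt_n^2\,\mathbb EH(x_n)\le\mathbb EV_n\le(r-1)^2R^2+\sum_{k=1}^n\varepsilon_k,$$

which is (4).

For $\gamma_n=Ct_n^{-\alpha}$ and $\sigma>0$, the bound (4) has the order of $n^{\alpha-2}\sum_{k\le n}k^{2-2\alpha}$. This order is $n^{1-\alpha}$ if $\alpha<3/2$, $n^{-1/2}\log n$ if $\alpha=3/2$, and $n^{\alpha-2}$ if $\alpha>3/2$. The middle case is the smallest. In that case $\gamma_nt_n^2=C\sqrt{t_n}$ and

$$\sum_{k=1}^n\gamma_k^2t_k^2=C^2\sum_{k=1}^n\frac1{t_k}\le C^2\log\frac{t_n}{t_0}\le C^2\log t_n,$$

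which gives (5). ∎

**Proof of Theorem 3.** Using $t_k\le t_n$ in (4) gives (6), and $n\le t_n$ then gives (7). Since $1\le1+L\gamma\le2$, the bound (6) lies between two constant multiples of $1/(\gamma n^2)+\gamma n$ when $\sigma,R>0$. This quantity has its least possible order, $n^{-1/2}$, exactly when $\gamma$ is of order $n^{-3/2}$. ∎

**Proof of Theorem 1.** We use the argument of Robbins and Siegmund [14]. The hypothesis implies that $\sum_n\varepsilon_n<\infty$ and that $L\gamma_m\le1$ for some $m\ge1$. By (10), the nonnegative variables

$$M_n=V_n+2(r-3)\sum_{k=m}^{n-1}k\gamma_kH(x_k)+\sum_{k>n}\varepsilon_k,\qquad n\ge m,$$

satisfy $\mathbb E_nM_{n+1}\le M_n$. For each integer $K$, the sequence $(\mathbf 1_{\{V_m\le K\}}M_n)_{n\ge m}$ is thus a nonnegative supermartingale, and has a finite limit almost surely. As $V_m$ is finite, $(M_n)$ is almost surely bounded. Its first two terms give the two claims. ∎

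## 4. BEHAVIOR IN THE FIRST ITERATIONS

Lemma 4 also covers the non accelerated algorithm with which [4] compares the stochastic FISTA. Bounds of the following type are classical, see *e.g.* [15].

**Theorem 5.** Replace (3) by $y_{n+1}=x_{n+1}$, and let $\gamma_n\equiv\gamma\le1/L$. The average $\bar x_n=(x_1+\dots+x_n)/n$ satisfies

$$\mathbb EH(\bar x_n)-H_\star\le\frac{R^2}{2\gamma n}+\frac{\sigma^2}{2}\gamma(1+L\gamma). \tag{11}$$

**Proof.** Apply (8) under $\mathbb E_k$ with $(y,u)=(x_k,x_\star)$. Take expectations, sum over $0\le k<n$, and use the convexity of $H$. ∎

As long as $2\gamma^2\sigma^2t_n^3\le(r-1)^2R^2$, the second term of (6) is at most the first. During these iterations the stochastic FISTA satisfies

$$\mathbb EH(x_n)-H_\star\le\frac{(r-1)^2R^2}{\gamma t_n^2},$$

whereas the bound (11) decreases no faster than $1/n$. The comparison of upper bounds made in [4] therefore holds for every $G$, up to and including the step size $\gamma=1/L$.

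## 5. APPENDIX

### 5.1. Proof of Lemma 4

We use two textbook properties of the proximity operator of a function $\ell\in\Gamma_0(\mathsf X)$ [16, Ch. 6]. First, the point $p=\operatorname{prox}_{\gamma\ell}(w)$ satisfies $(w-p)/\gamma\in\partial\ell(p)$, that is, for all $u$,

$$2\gamma\ell(p)+\|p-u\|^2\le2\gamma\ell(u)+\|w-u\|^2-\|p-w\|^2. \tag{12}$$

Second, $\operatorname{prox}_{\gamma\ell}$ is 1-Lipschitz. A 1-Lipschitz map $T$ does not increase the variance, because $\mathbb V(T(Z))\le\mathbb E\|T(Z)-T(\mathbb EZ)\|^2\le\mathbb V(Z)$.

Note also that $\mathbb E\nabla f(\xi,y)=\nabla F(y)$. Indeed, integrating the convexity inequality of $f(\xi,\cdot)$ at $y$ shows that this mean is a subgradient of the differentiable function $F$.

Now set

$$\ell(x)=F(y)+\langle\nabla F(y),x-y\rangle+G(x),\qquad w=y-\gamma\big(\nabla f(\xi,y)-\nabla F(y)\big).$$

The function $\ell$ is deterministic, and $p=\operatorname{prox}_{\gamma G}(w-\gamma\nabla F(y))=\operatorname{prox}_{\gamma\ell}(w)$. Hence

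$$\mathbb Ew=y,\qquad\mathbb V(p)\le\mathbb V(w)\le\gamma^2\sigma^2.$$

Convexity and $L$-smoothness of $F$ give $\ell\le H\le\ell+\frac L2\|\cdot-y\|^2$. Inserting this in (12) and using $L\gamma\le1$,

$$2\gamma H(p)+\|p-u\|^2\le2\gamma H(u)+\|w-u\|^2+L\gamma\big(\|p-y\|^2-\|p-w\|^2\big).$$

We take expectations using $\mathbb E\|Z\|^2=\|\mathbb EZ\|^2+\mathbb V(Z)$. The vector $w-u$ has mean $y-u$, and the vectors $p-y$ and $p-w$ have the same mean. Therefore

$$\mathbb E\|w-u\|^2\le\|y-u\|^2+\gamma^2\sigma^2,\qquad\mathbb E\|p-y\|^2-\mathbb E\|p-w\|^2=\mathbb V(p)-\mathbb V(p-w)\le\gamma^2\sigma^2,$$

and (8) follows. ∎

The constant in (8) cannot be lowered. Equality holds for $\mathsf X=\mathbb R$, $G\equiv0$, $y=u=0$ and $f(\xi,x)=Lx^2/2+\xi x$, with $\xi$ uniform on $\{-\sigma,\sigma\}$.

### 5.2. On three statements of [4]

This appendix is not used in the proofs. The examples take place in $\mathsf X=\mathbb R$.

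*The variance.* Assumption 2 is printed in [4] as $\mathbb V(\|\nabla f(\xi,x)\|)\le\sigma^2$, but the proof given there uses the variance of the vector, as we do. The variance of the norm would not suffice. Take $f(\xi,x)=\xi x$ with $\xi$ uniform on $\{-1,1\}$, $G(x)=x^2/2$ and $x_0=0$. The norm of the gradient is constant, so the right hand side of [4, Eq. (5)] would vanish. However, $x_1=-\gamma_1\xi_1/(1+\gamma_1)$ is not a minimizer.

*The coefficient of $R^2$.* Take $G\equiv0$, $\sigma=0$, $r=3$, $\gamma=1$ and $x_0=20$. Let $F(x)=x^2/20$ for $|x|\le10$ and $F(x)=|x|-5$ otherwise, so that $L=0.1$. Then $(x_1,x_2,x_3,x_4)=(19,\,18,\,16.75,\,15.25)$ and $F(x_4)=10.25$. With the printed coefficient $(r-2)^2$, the right hand sides of [4, Eqs. (7)-(9)] all equal $15/25+400/50=8.6$ at $n=4$. The coefficient $(r-1)^2$ is the one that follows from [4, Eq. (5)].

*The exponent $3/2$.* The optimality asserted in [4, Th. 2] has to be understood among power laws. For $\gamma_n=Ct_n^{-3/2}(\log t_n)^{-2/3}$, $n\ge1$, the series $\sum_n\gamma_n^2t_n^2$ converges. Both (4) and [4, Eq. (5)] are then $\mathcal O((\log n)^{2/3}/\sqrt n)$, which is of smaller order than $\log(n)/\sqrt n$.
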